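\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\mse}{\texttt{mse}}
\allowdisplaybreaks

\begin{document}

\title{Timely Estimation of Many Ornstein-Uhlenbeck Processes Over a Discrete Memoryless Channel: Optimal Exponents for Every Feedback Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor observes $N$ independent, identically distributed Ornstein-Uhlenbeck processes and reports on them over a discrete memoryless channel whose symbol rate is proportional to $N$. Channel outputs are fed back noiselessly with a {\it delay} of $d$ symbols. As $N$ grows, the best long term average minimum mean square error (MMSE) over {\it all causal codes} tends to the causal rate-distortion limit. The exponent of this convergence is determined for every channel of positive capacity and every $d$. If the channel has positive dispersion, the excess MMSE is $\Theta(N^{-1/3})$ when $d\geq N^{2/3}$ or there is no feedback, and $\Theta(d/N)$ when $N^{1/2+\eta}\leq d\leq N^{2/3}$ for a fixed $\eta>0$. When $d\leq\sqrt N$, or the dispersion is zero, it lies between constant multiples of $N^{-1/2}$ and $N^{-1/2}\sqrt{\log N}$. The lower bounds assume nothing about sampling, quantization or decoding. The upper bounds are attained by periodic sampling and predictive quantization, followed by a channel code with low {\it age-of-information}.
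\end{abstract}

\section{Introduction}

A receiver that tracks a random process through a noisy channel needs information that is both {\it reliable} and {\it fresh}. Long codewords provide the former and short ones the latter. Arafa, Banawan, Seddik and Poor \cite{arafa-isit,arafa-journal} studied this tension for an Ornstein-Uhlenbeck (OU) process. For an estimator that uses only the latest quantized sample, they expressed the minimum mean square error (MMSE) through the {\it age-of-information} (AoI). They then optimized the sampling times for two channel codes, {\it infinite incremental redundancy} (IIR) and {\it fixed redundancy} (FR). They observed numerically that FR, which needs no feedback, wins when the receiver is slow to respond. Two questions lie behind this comparison: {\it how well can any system do, and how late can feedback be before it stops helping?} We answer both, at the level of exponents, when many processes share the channel. This is also the regime in which the rate-distortion formula used for the quantizer in \cite{arafa-isit} becomes attainable.

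Optimal sampling of Wiener and OU processes over channels that delay, but do not corrupt, real-valued samples is treated in \cite{sun-wiener,ornee-ou}. The AoI of IIR and FR is analyzed in \cite{yates-erasure}. Bit-rate constraints on noiseless links that deliver packets instantly are considered in \cite{guo-wiener,cuvelier}. For noisy channels, \cite{sahai-mitter} characterizes when an unstable process can be stabilized. The backoff from capacity that is needed to deliver {\it messages} in a limited time is studied in \cite{ppv,ppv-feedback,lee-streaming}.

Two lines of work are closest to ours. The first concerns the causal rate-distortion bound \cite{gorbunov,tatikonda}. This bound is attained in the limit of many processes over noiseless links, and over packet-drop links with instant acknowledgments \cite{khina,jinan}. Reference \cite{jinan} also accounts for the time that a long codeword takes to arrive. Upper bounds on the gap in finite dimension are known for noiseless links \cite{kostina-hassibi,stavrou,atay}. These results do not say how large the gap {\it must} be over a noisy channel. The second line is \cite{kop}, which shows that the expected distortion of a binary source sent over a binary symmetric channel, with bandwidth expansion and without feedback, exceeds Shannon's limit by $\Omega(n^{-1/2})$ at blocklength $n$. There the blocklength is given. In tracking there is none, and the relevant time scale has to emerge from the proof.

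In this work, $N$ processes share a discrete memoryless channel (DMC) with feedback delayed by $d$ symbols. A system built from packets of $n$ symbols loses a fraction of order $n/N$ to staleness. It also loses its backoff, which is about $n^{-1/2}$ without feedback and about $n^{-1}$ with it. Balancing the two losses suggests gaps of $N^{-1/3}$ and $N^{-1/2}$. We prove that {\it no causal code has a better exponent}, the first claim being for channels of positive dispersion. We also show that the exponent moves from one value to the other as $d$ goes from $N^{1/2}$ to $N^{2/3}$. For small $d$, our bounds differ by a factor of $\sqrt{\log N}$.

The main difficulty is that a general code has no samples, packets or messages, and hence no AoI. Such structure cannot be taken for granted, since for some sources and channels uncoded transmission is exactly optimal \cite{gastpar}. We first show that the estimation error of a good code is nearly Gaussian. We then show that this is incompatible with a finite input alphabet unless some capacity is wasted. If feedback is late, it even forces the channel inputs to be {\it decodable}, and decodability costs the dispersion of the channel.

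\section{System Model and MMSE Estimation}

The sensor observes $X(t)\in\mathbb R^N$, whose coordinates are independent stationary OU processes:
\begin{align}
dX(t)=-\theta X(t)\,dt+\sigma\,dZ(t),
\end{align}
where $Z(t)$ is a standard Wiener process and $\theta,\sigma>0$. The channel $W(b|a)$ has finite input and output alphabets $\mathcal A$ and $\mathcal B$, and capacity $C>0$. Logarithms are natural. Inputs with equal rows $W(\cdot|a)$ can be merged, so we take the rows to be distinct. One channel use lasts $T_b=T/N$ time units, where $T>0$ is fixed. Thus each process gets a fixed share of the channel.

Slot $i\geq0$ is the interval $[iT_b,(i+1)T_b)$. The input $A_i$ is chosen at its start, and the output $B_i$ reaches the receiver at its end. The sensor learns $B_i$ after a further $\beta=dT_b$ time units, where $d\in\{0,1,\dots,\infty\}$ and $d=\infty$ means no feedback. A {\it causal code} is any sequence of measurable maps
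\begin{align}
A_i=f_i\left(\{X(t)\}_{0\leq t\leq iT_b},\,U,\,B_0,\dots,B_{i-1-d}\right),
\end{align}
where $U$ is independent private randomness. This includes signal-dependent sampling, joint source-channel coding, and any use of ACKs and NACKs that arrive with delay at least $\beta$.

Let $X_i\triangleq X(iT_b)$, $\F_i\triangleq(B_0,\dots,B_{i-1})$ and $m_i\triangleq\E[X_i|\F_i]$. During slot $i$, the MMSE estimate based on everything received is $\hat X(t)=e^{-\theta(t-iT_b)}m_i$. Its error satisfies
\begin{align}\label{eq_slot}
0\leq\E|X(t)-\hat X(t)|^2-\E|X_i-m_i|^2\leq N\sigma^2T_b=\sigma^2T.
\end{align}

Let $Q^*$ be the capacity-achieving output distribution, and let $\imath(a,b)\triangleq\log\frac{W(b|a)}{Q^*(b)}$ be the {\it information density}. Its conditional mean given the input $a$ is at most $C$, with equality if some capacity-achieving input distribution uses $a$. Let $V_a$ be its conditional variance. The {\it dispersion} \cite{ppv} is
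\begin{align}
V\triangleq\min_P\sum_aP(a)V_a,
\end{align}
where $P$ ranges over the capacity-achieving input distributions. For the binary symmetric channel of \cite{arafa-isit}, with crossover probability in $(0,\frac12)$, we have $V>0$. For a noiseless channel, $V=0$.

\section{Problem Formulation: General Causal Codes}

We wish to minimize the long term average MMSE per process:
\begin{align}\label{opt_main}
\mse^*(N,d)\triangleq\inf_{\{f_i\}}\ \limsup_{t\to\infty}\ \frac1{Nt}\int_0^t\E|X(s)-\hat X(s)|^2\,ds.
\end{align}
The causal rate-distortion limit at $C/T$ nats per process per time unit, and the relative gap to it, are
\begin{align}
\mse_\infty\triangleq\frac{\sigma^2}{2(\theta+C/T)},\qquad\Gamma(N,d)\triangleq\frac{\mse^*(N,d)}{\mse_\infty}-1.
\end{align}
Throughout, $c$ and $K$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $W$ and $\theta T$. All statements are for $N$ above a threshold with the same dependence.

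\begin{theorem}\label{thm_main}
Let $W$ be a DMC with $C>0$. If $V>0$, then for every $d\in\{0,1,\dots,\infty\}$,
\begin{align}
c\min\left\{\frac1{\sqrt N}+\frac dN,\ N^{-1/3}\right\}\leq\Gamma(N,d)\leq K\min\left\{\sqrt{\frac{\log N}N}+\frac{d\log\log N}N,\ N^{-1/3}\right\}.
\end{align}
For $d\geq N^{1/2+\eta}$ with $\eta>0$, the factor $\log\log N$ can be dropped, with $K$ and the threshold on $N$ then depending also on $\eta$. If $V=0$, then $cN^{-1/2}\leq\Gamma(N,d)\leq K\sqrt{(\log N)/N}$ for every $d$.
\end{theorem}

We first normalize the problem. The slot samples obey
\begin{align}
X_{i+1}=\alpha X_i+\sqrt w\,Z_{i+1},\qquad\alpha\triangleq e^{-\theta T/N},\quad w\triangleq\frac{\sigma^2}{2\theta}(1-\alpha^2),
\end{align}
where $Z_{i+1}$ is standard Gaussian and independent of $(X_i,\F_{i+1})$. Since $\Gamma$ does not depend on $\sigma$, we may choose $\sigma$ so that
\begin{align}
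w=1-e^{-2u},\qquad u\triangleq(\theta T+C)/N.
\end{align}
Then $\mse_\infty=1+O(1/N)$. Define the {\it total excess error} and its optimal average by
\begin{align}\label{opt_delta}
\Delta_i\triangleq\E|X_i-m_i|^2-N,\qquad\Delta^*\triangleq\inf_{\{f_i\}}\limsup_{L\to\infty}\frac1L\sum_{i=1}^L\Delta_i.
\end{align}
By (\ref{eq_slot}), $N\Gamma(N,d)=\Delta^*+O(1)$. Theorem~\ref{thm_main} therefore follows from the lower bounds on $\Delta^*$ in Theorems~\ref{thm_quant} and~\ref{thm_coding} and the upper bounds in Theorems~\ref{thm_fr} and~\ref{thm_iir}.

\section{Good Codes Have Nearly Gaussian Errors}\label{sec_window}

Let $\gamma$ be the standard Gaussian law on $\mathbb R^N$. For a law $\mu$ with density $f$ relative to $\gamma$, define the relative entropy and the relative Fisher information
\begin{align}
\D(\mu)\triangleq\int f\log f\,d\gamma,\qquad\J(\mu)\triangleq\int|\nabla\log f|^2d\mu=4\int|\nabla\sqrt f|^2d\gamma.
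\end{align}
We call $\nabla\log f$ the {\it relative score}. We use the following standard facts for $\xi\sim\mu$ with $\D(\mu)<\infty$.
\begin{itemize}
\item[(G1)] There is a coupling of $\xi$ with $G\sim\gamma$ such that $\E|\xi-G|^2\leq2\D(\mu)\leq\J(\mu)$ \cite{talagrand,gross}.
\item[(G2)] Let $\mu_t$ be the law of $e^{-t}\xi+\sqrt{1-e^{-2t}}Z$, with $Z\sim\gamma$ independent of $\xi$. Then $\D(\mu)-\D(\mu_t)=\int_0^t\J(\mu_r)dr$, and both $e^{2t}\D(\mu_t)$ and $e^{2t}\J(\mu_t)$ are nonincreasing in $t$ \cite[Chapter~5]{bgl}.
\end{itemize}
We write $\D(\xi|\F)$ and $\J(\xi|\F)$ for the expected values of these functionals at the conditional law of $\xi$ given $\F$. With $\tilde h$ denoting differential entropy minus $\frac N2\log(2\pi e)$, we have
\begin{align}\label{eq_Dh}
\D(\xi|\F)=\tfrac12\left(\E|\xi|^2-N\right)-\tilde h(\xi|\F).
\end{align}

Fix a code, and let $\Delta\geq1$ be any number strictly greater than its limit superior in (\ref{opt_delta}). We examine a typical {\it window} of $k$ slots, where $\Delta\leq k\leq N$. Draw its starting slot $s$ uniformly from $\{1,\dots,L\}$, independently of everything else. Let $\F\triangleq(s,\F_s)$ be the past, and let $A$ and $B$ be the vectors of the $k$ inputs and outputs in the window. Their entries are relabeled as $A_j$ and $B_j$, $1\leq j\leq k$, in Section~\ref{sec_coding}. Put
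\begin{align}
v\triangleq\alpha^{2k}+w\sum_{j<k}\alpha^{2j},\qquad X\triangleq\frac{X_{s+k}-\alpha^km_s}{\sqrt v},\qquad g\triangleq\E[X|\F,B],\qquad\varepsilon\triangleq\frac\Delta k+\frac kN,
\end{align}
where the sum starts at $j=0$. Thus $X$ is the normalized error of predicting across the window, and $g$ is the correction that the window provides. Note that $k\geq1/\varepsilon$.

\begin{lemma}\label{lem_window}
For all sufficiently large $L$,
\begin{align}
\J(X|\F)+\J(X-g|\F,B)&=O(\varepsilon k),\label{eq_fisher}\\
\E|g|^2&=2kC+O(k^2/N),\label{eq_gain}\\
\zeta\triangleq kC-I(X;B|\F)&\leq Kk^2/N.\label{eq_waste}
\end{align}
\end{lemma}

\begin{Proof}
Let $h_i\triangleq\tilde h(X_i|\F_i)$, $J_i\triangleq\J(X_i-m_i|\F_i)$ and $\xi_i\triangleq e^{C/N}(X_i-\E[X_i|\F_{i+1}])$. Since $\alpha e^{-C/N}=e^{-u}$,
\begin{align}
X_{i+1}-m_{i+1}=e^{-u}\xi_i+\sqrt{1-e^{-2u}}\,Z_{i+1}.
\end{align}
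Hence $\E|\xi_i|^2-N=e^{2u}\Delta_{i+1}$. Also, $\tilde h(\xi_i|\F_{i+1})=h_i-I(X_i;B_i|\F_i)+C\geq h_i$. By (G2) and (\ref{eq_Dh}),
\begin{align}\label{eq_step}
\frac{e^{2u}-1}2J_{i+1}\leq\D(\xi_i|\F_{i+1})-\D(X_{i+1}-m_{i+1}|\F_{i+1})\leq\frac{e^{2u}-1}2\Delta_{i+1}+h_{i+1}-h_i.
\end{align}
For fixed $N$, the sequence $\Delta_i$ is bounded. So is $h_i$, because $\frac N2\log w\leq h_i\leq\Delta_i/2$, and then so is $J_i$, by (\ref{eq_step}). Denote averages over $1\leq i\leq L$ by bars. Shifting the index by $1$ or by $k$ changes these averages by $o(1)$ as $L\to\infty$. Averaging (\ref{eq_step}) gives, for large $L$,
\begin{align}\label{eq_avg}
0\leq\bar J\leq\bar\Delta+o(1),\qquad2\bar h\leq\bar\Delta\leq\Delta.
\end{align}

Next, $v-1=\alpha^2(1-e^{-2C/N})\sum_{j<k}\alpha^{2j}=2kC/N+O(k^2/N^2)$, and this is positive. With $\rho\triangleq\alpha^{2k}/v=1-O(k/N)$,
\begin{align}\label{eq_two_forms}
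X=\sqrt\rho\,(X_s-m_s)+\sqrt{1-\rho}\,Z,\qquad X-g=(X_{s+k}-m_{s+k})/\sqrt v,
\end{align}
where $Z\sim\gamma$ is independent of $(X_s,\F)$. The first identity and (G2) give $\J(X|\F)\leq\bar J$. Together with (\ref{eq_Dh}), they also give $\tilde h(X|\F)\geq\rho\bar h$.

If $\xi$ has relative score $r(\xi)$, then $\xi/\sqrt v$ has relative score $\sqrt v\,r(\xi)-(v-1)\xi/\sqrt v$. The second identity in (\ref{eq_two_forms}) therefore yields
\begin{align}
\J(X-g|\F,B)\leq2v\bar J+2(v-1)^2(N+\Delta)+o(1)=O(\Delta+k^2/N),
\end{align}
which proves (\ref{eq_fisher}). Finally,
\begin{align}
\E|g|^2&=\E|X|^2-\E|X-g|^2=N(1-1/v)+(\rho-1/v)\bar\Delta+o(1),\\
I(X;B|\F)&=\tilde h(X|\F)-\tilde h(X|\F,B)\geq\tfrac N2\log v-(1-\rho)\bar h-o(1).
\end{align}
These give (\ref{eq_gain}) and (\ref{eq_waste}), by (\ref{eq_avg}) and $\Delta\leq k$.
\end{Proof}

We fix such an $L$. By (\ref{eq_fisher}) and (G1), applied conditionally, we can enlarge the probability space to carry vectors $G_0$ and $G$ such that
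\begin{align}\label{eq_couple}
G_0\sim\gamma\text{ given }\F,\qquad G\sim\gamma\text{ given }(\F,B),\qquad\E|X-G_0|^2+\E|X-g-G|^2=O(\varepsilon k).
\end{align}

The quantity $\zeta$ is the capacity {\it wasted} in the window. Lemma~\ref{lem_window} says that a good code wastes little. The next two sections show that, when $\varepsilon$ is small, some waste is unavoidable.

\section{The Cost of a Finite Alphabet: A Converse for Any Delay}

\begin{theorem}\label{thm_quant}
For every DMC with $C>0$ and every $d$, we have $\Delta^*\geq c\sqrt N$.
\end{theorem}

The proof compares the total variation distance $\TV$ with the squared Hellinger distance $\Hel^2(P,P')\triangleq\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $\Hel$ is a metric and that $\Hel^2\leq\TV\leq\sqrt2\,\Hel$. For a small shift of a Gaussian law, $\TV$ is of order $\Hel$. The outputs of a DMC lie at the opposite extreme.

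\begin{lemma}\label{lem_digital}
Let $q$ and $q'$ be the laws on $\mathcal B^k$ produced by two deterministic feedback strategies. Then $\TV(q,q')\leq K\,\Hel^2(q,q')$.
\end{lemma}

\begin{Proof}
Run both strategies on the same output sequence until they first choose different inputs. Up to that point the two laws agree, so this occurs with the same probability $\pi$ under both, and $\TV(q,q')\leq\pi$. Let $\lambda\triangleq\max_{a\neq a'}\sum_b\sqrt{W(b|a)W(b|a')}<1$. Grouping output sequences by the prefix after which the inputs first differ gives $\sum_b\sqrt{q(b)q'(b)}\leq1-\pi+\pi\lambda$. Hence $\Hel^2(q,q')\geq(1-\lambda)\pi$.
\end{Proof}

\begin{lemma}\label{lem_waste1}
There are constants $\varepsilon_0,c\in(0,1)$ such that $\varepsilon\leq\varepsilon_0$ implies $\zeta\geq c$.
\end{lemma}

\begin{Proof}
Given $\F$, let $f_b(x)$ be the density of $\PP(B=b,X\in dx)$ relative to $\gamma$. Put $f\triangleq\sum_bf_b$ and $p_x(b)\triangleq f_b(x)/f(x)$. Let $\phi\triangleq\kappa/\sqrt k$ for a small constant $\kappa>0$, and write $x_\phi\triangleq x\cos\phi+z\sin\phi$. With $Z\sim\gamma$ independent of everything else, let
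\begin{align}
P\triangleq\text{law of }(\F,B,X,Z),\qquad P'\triangleq\text{law of }(\F,B,X\cos\phi-Z\sin\phi,X\sin\phi+Z\cos\phi).
\end{align}
Given $\F$, their densities in $(b,x,z)$ relative to $\gamma\otimes\gamma$ are $f_b(x)$ and $f_b(x_\phi)$.

{\it Step 1: the Hellinger distance is small.} Rotations preserve $\gamma\otimes\gamma$, so $x_\phi$ and $dx_\phi/d\phi$ are independent standard Gaussians under it. Integrating $\frac d{d\phi}\psi(x_\phi)$ therefore gives
\begin{align}\label{eq_rot}
\|\psi(x_\phi)-\psi(x)\|_{L^2(\gamma\otimes\gamma)}\leq\phi\,\|\nabla\psi\|_{L^2(\gamma)}
\end{align}
for smooth $\psi$. Translating a law by $g$ adds $g$ to its relative score. Hence $\J(X|\F,B)\leq2\J(X-g|\F,B)+2\E|g|^2=O(k)$. Let $P_0$ and $P_0'$ be the marginals of $P$ and $P'$ with $B$ removed. Applying (\ref{eq_rot}) to each $\sqrt{f_b}$, and then to $\sqrt f$, we get
\begin{align}\label{eq_hel}
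\Hel^2(P,P')\leq\tfrac18\phi^2\J(X|\F,B)=O(\kappa^2),\qquad\TV(P_0,P_0')\leq\tfrac12\phi\sqrt{\J(X|\F)}=O(\kappa\sqrt\varepsilon).
\end{align}

{\it Step 2: the total variation distance is large.} Let $\hat g\triangleq g/|g|$, with $\hat g=0$ if $g=0$, and let $\xi\triangleq\langle\hat g,X\rangle$. Then $\E[\xi|\F,B]=|g|$, and $\E\xi^2=O(k)$ by (\ref{eq_gain}) and (\ref{eq_couple}).

We claim that $\E|g|\geq c\sqrt k$. Given $\F$, the vector $\hat g$ takes at most $|\mathcal B|^k$ values. Let $M$ be the maximum of $|\langle\hat g,G_0\rangle|$ over these values, so that $\E M^4=O(k^2)$. Then $|g|\leq M_1+M_2$, where $M_1\triangleq\E[M|\F,B]$ and $M_2\triangleq\E[|X-G_0|\,|\F,B]$. Put $g_1\triangleq\min\{|g|,M_1\}$. We have $\E g_1^4=O(k^2)$. Since $g_1\geq|g|-M_2$ and $\E M_2^2=O(\varepsilon k)$, we also have $\E g_1^2\geq kC$ for small $\varepsilon$. H\"older's inequality $\E g_1^2\leq(\E g_1)^{2/3}(\E g_1^4)^{1/3}$ proves the claim.

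Now compare the probabilities of the event $\{\langle\hat g,z\rangle>0\}$ under $P'$ and $P$. The Gaussian distribution function satisfies $\Phi(y)-\frac12\geq y/\sqrt{2\pi}-y^2$, so
\begin{align}\label{eq_tv_low}
\TV(P,P')\geq\E\left[\Phi(\xi\tan\phi)-\tfrac12\right]\geq c\kappa-O(\kappa^2).
\end{align}

{\it Step 3: the two are compatible only if capacity is wasted.} Let $\Omega$ consist of the entire source path and $U$. Given $(\F,\Omega)$, the vector $X$ is determined, and the sensor follows a deterministic feedback strategy. Call the resulting law of the window's outputs $q_\Omega$. Feedback does not increase capacity, so
\begin{align}
\E\,\KL(q_\Omega\|p_X)=I(\Omega;B|\F)-I(X;B|\F)\leq\zeta.
\end{align}
Let $e(x)\triangleq\E[\TV(q_\Omega,p_x)|\F,X=x]$. By Pinsker's inequality, $\E\,e(X)\leq\sqrt\zeta$. Given $\F$, draw $\Omega$ and $\Omega'$ from the conditional laws given $X=x$ and $X=x'$. Apply Lemma~\ref{lem_digital} to $q_\Omega$ and $q_{\Omega'}$. The triangle inequalities for $\TV$ and $\Hel$, together with $\Hel^2\leq\TV$, then give
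\begin{align}\label{eq_pointwise}
\TV(p_x,p_{x'})\leq K\left(\Hel^2(p_x,p_{x'})+e(x)+e(x')\right).
\end{align}
Take $x'=x_\phi$ and $\omega\triangleq\min\{f(x),f(x')\}$. Direct computation shows that
\begin{align}
\tfrac12\sum_b|f_b(x)-f_b(x')|&\leq\tfrac12|f(x)-f(x')|+\omega\,\TV(p_x,p_{x'}),\\
\omega\,\Hel^2(p_x,p_{x'})&\leq\tfrac12\sum_b\left(\sqrt{f_b(x)}-\sqrt{f_b(x')}\right)^2.
\end{align}
Combine these with (\ref{eq_pointwise}), integrate over $\gamma\otimes\gamma$, and average over $\F$. The terms $\omega e(x)$ and $\omega e(x')$ each contribute at most $\E\,e(X)$. By (\ref{eq_hel}),
\begin{align}
\TV(P,P')\leq\TV(P_0,P_0')+K\left(\Hel^2(P,P')+2\sqrt\zeta\right)=O\left(\kappa\sqrt\varepsilon+\kappa^2+\sqrt\zeta\right).
\end{align}
For sufficiently small constants $\kappa$ and $\varepsilon_0$, comparison with (\ref{eq_tv_low}) gives $\sqrt\zeta\geq c\kappa$.
\end{Proof}

Theorem~\ref{thm_quant} follows. Take $k=\lfloor c_0\sqrt N\rfloor$, with $c_0$ so small that the bound in (\ref{eq_waste}) is below the constant of Lemma~\ref{lem_waste1}. If $\Delta^*<\varepsilon_0k/2$, then some code admits the choice $\Delta=\varepsilon_0k/2$. For large $N$ this gives $\varepsilon\leq\varepsilon_0$, and Lemmas~\ref{lem_window} and~\ref{lem_waste1} contradict each other.

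\section{The Cost of Channel Noise: A Converse for Late Feedback}\label{sec_coding}

\begin{theorem}\label{thm_coding}
If $V>0$, then $\Delta^*\geq c\min\{d,N^{2/3}\}$.
\end{theorem}

In this section we take $k\leq d+1$. No output of the window then reaches the sensor in time to affect an input of the window. Hence, given $(\F,X,A)$, the outputs $B_j$ are independent with laws $W(\cdot|A_j)$.

The key step is that the receiver of a good code can recover almost all channel inputs, although it was never asked to. The proof uses a conditionally independent copy, as in \cite{zhang-yeung}, and the subadditivity of Gaussian rotation sensitivity from \cite{kko}. Transport couplings were used to control entropies after Gaussian smoothing in \cite{poly-wu}.

\begin{lemma}\label{lem_decode}
Let $k\leq d+1$, and let $e_j$ be the smallest probability of error in guessing $A_j$ from $(\F,B)$. Then $\frac1k\sum_je_j=O(\varepsilon^{1/4})$.
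\end{lemma}

\begin{Proof}
Let $r\triangleq\lceil\varepsilon^{-1/4}\rceil+1$, and define $\tau\in(0,1)$ by $1/(1+\tau)=\cos\frac\pi{2r}$. Thus $\tau$ is of order $r^{-2}$. With $G$ from (\ref{eq_couple}) and an independent $Z\sim\gamma$, put
\begin{align}
Y\triangleq g+G+\sqrt\tau Z.
\end{align}
The vector $Y$ is close to a noisy observation of $X$, but it is exactly Gaussian given $(\F,B)$.

{\it Step 1: $Y$ explains most of the dependence between $A$ and $B$.} We have $I(X;B|A,\F)=0$. Using $\mathcal N(X,\tau I)$ as a reference law for $Y$,
\begin{align}\label{eq_YBA}
I(Y;B|A,\F)\leq I(Y;B,G|X,A,\F)\leq\frac{\E|X-g-G|^2}{2\tau}=O(\varepsilon k/\tau).
\end{align}
Since $Y\sim\mathcal N(g,(1+\tau)I)$ given $(\F,B)$,
\begin{align}
I(Y;B|\F)=\frac{\E|g|^2}{2(1+\tau)}-\E\,\KL\left(P_{Y|\F}\,\|\,\mathcal N(0,(1+\tau)I)\right).
\end{align}
The Gaussian law here is that of $G_0+\sqrt\tau Z$ given $\F$. By joint convexity of $\KL$, the last term is at most $\E|g+G-G_0|^2/(2\tau)=O(\varepsilon k/\tau)$. Using (\ref{eq_gain}) and $I(A;B|\F)\leq kC$, we obtain
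\begin{align}\label{eq_ABY}
I(A;B|Y,\F)=I(A;B|\F)+I(Y;B|A,\F)-I(Y;B|\F)\leq kC\tau+O(\varepsilon k/\tau).
\end{align}

{\it Step 2: resampling $A$ given $Y$ rarely changes a letter.} Let $(G',A')$ be a conditionally independent copy of $(G,A)$ given $(\F,B,Y)$. The $B_j$ are independent given $(A,\F)$, so
\begin{align}
\sum_jI(A_j';B_j|A_j)\leq I(A';B|A,\F)&\leq I(Y;B|A,\F)+I(A';A,B|Y,\F)\nonumber\\
&=I(Y;B|A,\F)+I(A;B|Y,\F).\label{eq_copy}
\end{align}
Let $R_{a,a'}$ be the law of $B_j$ given $(A_j,A_j')=(a,a')$. Swapping $A$ and $A'$ preserves their joint law with $B$, so $R_{a,a'}=R_{a',a}$ and
\begin{align}
I(A_j';B_j|A_j)=\tfrac12\E\left[\KL\big(R_{A_j,A_j'}\|W(\cdot|A_j)\big)+\KL\big(R_{A_j,A_j'}\|W(\cdot|A_j')\big)\right]\geq c\,\PP(A_j\neq A_j').
\end{align}
The last step holds by Pinsker's inequality, since no law is close to two distinct rows of $W$. Together with (\ref{eq_YBA})--(\ref{eq_copy}), this gives
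\begin{align}\label{eq_flip}
\frac1k\sum_j\PP(A_j\neq A_j')=O(\tau+\varepsilon/\tau).
\end{align}

{\it Step 3: an uncertain letter would change more often.} Condition on $(\F,B)$. Then $A-G-Y-G'-A'$ is a Markov chain, and $(G,G')$ is a pair of jointly Gaussian standard vectors with correlation $1/(1+\tau)=\cos\frac\pi{2r}$. Take independent $Z',Z''\sim\gamma$ and let
\begin{align}
G^{(l)}\triangleq Z'\cos\frac{l\pi}{2r}+Z''\sin\frac{l\pi}{2r},\qquad0\leq l\leq r.
\end{align}
Given these vectors, draw $A^{(l)}$ independently from the conditional law of $A$ given $G=G^{(l)}$. Each pair $(A^{(l)},A^{(l+1)})$ is distributed as $(A,A')$. On the other hand, $A^{(0)}$ and $A^{(r)}$ are independent draws from the posterior of $A$. Two independent draws from a law $p$ differ with probability $1-\sum_ap(a)^2\geq1-\max_ap(a)$. Averaging over $(\F,B)$,
\begin{align}
e_j\leq\PP\big(A_j^{(0)}\neq A_j^{(r)}\big)\leq r\,\PP(A_j\neq A_j').
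\end{align}
By (\ref{eq_flip}), $\frac1k\sum_je_j=O(1/r+\varepsilon r^3)=O(\varepsilon^{1/4})$.
\end{Proof}

Lemma~\ref{lem_decode} controls symbol errors only, so dispersion converses for block errors do not apply. Instead, we differentiate the conditional entropy along a family of channels, as in the generalized area theorem \cite{area}.

\begin{lemma}\label{lem_waste2}
If $V>0$, there is a constant $\varepsilon_1\in(0,1)$ such that $k\leq d+1$ and $\varepsilon\leq\varepsilon_1$ imply $\zeta\geq V\sqrt k/4$.
\end{lemma}

\begin{Proof}
Define the channel $W_t(b|a)\propto W(b|a)e^{-t\,\imath(a,b)}$ on the support of $W(\cdot|a)$. A Taylor expansion gives
\begin{align}
\KL(W_t(\cdot|a)\|Q^*)=\KL(W(\cdot|a)\|Q^*)-tV_a+O(t^2)\leq C-tV_a+O(t^2).
\end{align}
If $P_t$ achieves the capacity $C_t$ of $W_t$, then $C_t\leq\sum_aP_t(a)\KL(W_t(\cdot|a)\|Q^*)$. By continuity, every limit point of $P_t$ as $t\to0$ achieves the capacity of $W$. Hence $C_t\leq C-tV/2$ for all small $t>0$.

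Keep the law of $(\F,A)$, and generate $B$ through $W_t$, for $0\leq t\leq t_0\triangleq k^{-1/2}\leq\sqrt\varepsilon$. We mark the resulting quantities with the subscript $t$. Since $\sum_bW_t(b|a)^2/W(b|a)=1+O(t^2)$, the likelihood ratio of the new joint law to the original one has second moment $O(1)$. By the Cauchy-Schwarz inequality, the guess of Lemma~\ref{lem_decode} for $A_j$ now errs with probability $O(\sqrt{e_j})$. Fano's inequality and concavity give
\begin{align}\label{eq_fano}
\frac1k\sum_jH_t(A_j|B,\F)\leq\psi(\varepsilon),\qquad0\leq t\leq t_0,
\end{align}
where $\psi$ depends only on $W$ and $\theta T$, and $\psi(\varepsilon)\to0$ as $\varepsilon\to0$.

The variable $S_j\triangleq\partial_t\log W_t(B_j|A_j)$ is bounded. It has mean zero given $\F$, $A$ and the other outputs. Differentiating the finite sum that defines the entropy,
\begin{align}
\frac d{dt}H_t(A|B,\F)=-\sum_j\E_t\left[S_j\log\PP_t(A|B,\F)\right]=-\sum_j\E_t\left[S_j\log\PP_t(A_j|B,\F)\right]\leq Kk\psi(\varepsilon).
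\end{align}
The second equality holds because $\PP_t(A|A_j,B,\F)$ does not depend on $B_j$, and the inequality follows from (\ref{eq_fano}). Integrating over $[0,t_0]$,
\begin{align}
I(X;B|\F)\leq I(A;B|\F)\leq I_{t_0}(A;B|\F)+K\psi(\varepsilon)\sqrt k\leq kC-\left(V/2-K\psi(\varepsilon)\right)\sqrt k.
\end{align}
Choosing $\varepsilon_1$ small concludes the proof.
\end{Proof}

To obtain Theorem~\ref{thm_coding}, take $k=\min\{d+1,\lfloor c_1N^{2/3}\rfloor\}$, with $c_1$ so small that the bound in (\ref{eq_waste}) is below $V\sqrt k/4$. We claim that $\Delta^*\geq\varepsilon_1k/2$. If $\varepsilon_1k/2<1$, this follows from Theorem~\ref{thm_quant}. Otherwise, a violation allows the choice $\Delta=\varepsilon_1k/2$ for some code. Then $\varepsilon\leq\varepsilon_1$ for large $N$, and Lemmas~\ref{lem_window} and~\ref{lem_waste2} contradict each other.

\section{Predictive Quantization: From AoI to MMSE}

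We now turn to upper bounds. Our schemes restart in every {\it epoch} of $N^2$ slots. An epoch is divided into {\it frames} of $n$ slots, and frame $j\geq0$ starts at slot $jn$. At that slot the sensor takes a sample and produces a message $M_j$ from an alphabet of size $\lfloor e^\ell\rfloor$.

Consider a channel code for these messages, with codebooks drawn at random. We say that it has {\it mean age at most $\bar a$} if, for each slot $i$ of the epoch, there is a random integer $\nu_i\in[-1,i/n]$ with the following properties:
\begin{itemize}
\item the law of $\nu_i$ does not depend on the messages, and $\E[i-n\nu_i]\leq\bar a$;
\item for every message sequence, the decoder's output at the start of slot $i$ is exactly $(M_0,\dots,M_{\nu_i})$, except with probability $O(N^{-12})$.
\end{itemize}

The next lemma shows that the excess error is controlled by the AoI plus the backoff from capacity. It uses predictive gain-shape quantization, in the manner of \cite{khina,jinan}.

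\begin{lemma}\label{lem_age}
Let $\sqrt N\leq n\leq N^{3/4}$ and $nC/2\leq\ell\leq nC$. If there is a channel code with mean age at most $\bar a$, then
\begin{align}
\Delta^*\leq K(\bar a+R),\qquad R\triangleq n+\frac Nn\left(nC-\ell+\log N\right).
\end{align}
\end{lemma}

\begin{Proof}
For each frame, draw $\lfloor e^\ell/(N+1)\rfloor$ independent uniform unit vectors. The quantizer's points are their multiples by the gains $0,1,\dots,N$. Starting from $\tilde X_{-1}=0$, the sensor forms $E_j\triangleq X_{jn}-\alpha^n\tilde X_{j-1}$. It lets $M_j$ be the index of the nearest point $\tilde E_j$, and sets $\tilde X_j\triangleq\alpha^n\tilde X_{j-1}+\tilde E_j$. The quantization error is $Q_j\triangleq X_{jn}-\tilde X_j=E_j-\tilde E_j$.

The vector $E_{j+1}$ equals $\alpha^nQ_j$ plus independent Gaussian noise with variance at most $nw$ per coordinate. Its second and fourth moments are increasing functions of those of $Q_j$. Also $|Q_j|\leq|E_j|$, since $0$ is a quantizer point. By induction and stationarity of the source, $\E|E_j|^2\leq\E|X_0|^2$ and $\E|E_j|^4\leq\E|X_0|^4=O(N^2)$.

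Let $\ell'\triangleq\ell-4\log N$, and define $x\in(0,1)$ by $1-x^2=e^{-2\ell'/N}$. A spherical cap has at least the area of its base. Hence a uniform unit vector has cosine at least $x$ with $E_j$ with probability at least $(1-x^2)^{N/2}/(2N)=e^{-\ell'}/(2N)$. The codebook therefore contains such a vector, except with probability $e^{-N^2/4}$. If it does, and $|E_j|\leq N$, then the gain $\lfloor x|E_j|\rfloor$ shows that $|Q_j|^2\leq(1-x^2)|E_j|^2+1$. The remaining cases contribute at most $e^{-N^2/4}\E|E_j|^2+\E|E_j|^4/N^2$. Thus
\begin{align}
\E|Q_j|^2\leq e^{-2\ell'/N}\E|E_j|^2+O(1).
\end{align}
Put $y_j\triangleq\E|E_j|^2-N$ and $\lambda\triangleq e^{-2(\theta Tn+\ell')/N}$. Since $Nw\leq2(\theta T+C)$,
\begin{align}
y_{j+1}\leq\lambda y_j-N(1-\lambda)+2n(\theta T+C)+O(1)\leq\lambda y_j+2(nC-\ell')+O(1+n^2/N).
\end{align}
We have $1-\lambda\geq cn/N$ and $y_0=O(N)$, so $y_j\leq K(R+Ne^{-cjn/N})$.

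A receiver that holds $M_0,\dots,M_j$ estimates $X_i$ by $\alpha^{i-jn}\tilde X_j$. Its error satisfies
\begin{align}
\E|X_i-\alpha^{i-jn}\tilde X_j|^2-N\leq y_j+Nw(i-jn)\leq K\left(R+(i-jn)+Ne^{-ci/N}\right),
\end{align}
because $t\mapsto Ne^{-ct/N}$ is Lipschitz on $t\geq0$. The final bound also holds for $j=-1$, where the estimate is zero. The messages depend only on the source and the quantizers, so $\nu_i$ is independent of both. We may therefore substitute $j=\nu_i$ and take expectations.

Every possible estimate has norm at most $N^3$. By the Cauchy-Schwarz inequality, decoding failures add only $O(1)$. The term $Ne^{-ci/N}$ averages to $O(1)$ over the epoch. Hence some realization of all codebooks has average excess error at most $K(\bar a+R)$ over one epoch. We use this realization in every epoch. The source is stationary, and the MMSE estimate is at least as good as the one above, which proves the lemma.
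\end{Proof}

In the next two sections, all codeword letters are drawn independently from a capacity-achieving distribution that attains $V$. Each slot carries a letter that has not been used before. So, whatever the messages, the variables $\imath_i\triangleq\imath(A_i,B_i)$ are independent, identically distributed and bounded, with mean $C$ and variance $V$.

The {\it score} of a codeword against an output string is the sum of the information densities of their letters. We set the threshold $\ell^+\triangleq\ell+20\log N$ and use threshold decoding, as in \cite{ppv-feedback}. For a codeword independent of the outputs, $\E[e^{\text{score}}]=1$, so
\begin{align}\label{eq_false}
\PP(\text{score}\geq y)\leq e^{-y}.
\end{align}

\section{The FR Scheme With Memory: No Feedback}

Like FR, our first scheme spends exactly $n$ symbols per sample. It does not discard a message that fails to decode. Instead, it uses a random tree code (see, e.g., \cite{sahai-mitter,lee-streaming}), so that later frames make up for earlier ones.

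\begin{theorem}\label{thm_fr}
For every $d$, including $d=\infty$, we have $\Delta^*\leq KN^{2/3}$. If $V=0$, then $\Delta^*\leq K\sqrt{N\log N}$.
\end{theorem}

\begin{Proof}
In frame $j$, the sensor sends an independent random codeword of length $n$ indexed by $(M_0,\dots,M_j)$. At the end of the frame, the receiver {\it accepts} a sequence of $j+1$ messages if, for every $j'\leq j$, its score over frames $j',\dots,j$ is at least $(j-j'+1)\ell^+$. The decoder outputs the most recently accepted sequence.

At most $e^{(j-j'+1)\ell}$ sequences first differ from the true one at index $j'$. Their codewords in frames $j',\dots,j$ are independent of the outputs. By (\ref{eq_false}) and a union bound over $(j',j)$, a wrong sequence is accepted during the epoch with probability at most $N^{-16}$.

Let $S_j$ be the true score over frames $0,\dots,j$ minus $(j+1)\ell^+$, with $S_{-1}=0$. The true sequence is accepted after frame $j$ exactly when $S_j=\max_{-1\leq j'\leq j}S_{j'}$. For $i$ in frame $j+1$, let $\nu_i$ be the last index up to $j$ at which this maximum is attained. If $\nu_i=j-r$ with $r\geq1$, then $S_j<S_{j-r}$. With $\ell^+=nC-\sqrt n$, Hoeffding's inequality bounds the probability of this event by $e^{-cr}$. The mean age is therefore $O(n)$. Lemma~\ref{lem_age} gives $\Delta^*\leq K(n+N/\sqrt n)$, and we take $n=\lceil N^{2/3}\rceil$.

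If $V=0$, then $\imath_i=C$ almost surely. With $\ell^+=nC$, the true sequence is accepted after every frame. Thus $\Delta^*\leq K(n+N(\log N)/n)$, and we take $n=\lceil\sqrt{N\log N}\rceil$.
\end{Proof}

\section{The IIR Scheme With Bursts: Delayed Feedback}

Like IIR, our second scheme extends a codeword until it can be decoded. Waiting for feedback after every symbol would be too slow. The redundancy is therefore sent in a few {\it bursts} of rapidly decreasing length, and the waiting times are filled with symbols of the next message. Rounds of decreasing length also appear in the feedback codes of \cite{ooi}.

\begin{theorem}\label{thm_iir}
If $d\leq N^{2/3}$, then $\Delta^*\leq K(\sqrt{N\log N}+d\log\log N)$. If also $d\geq N^{1/2+\eta}$ with $\eta>0$, then $\Delta^*\leq K_\eta d$ for $N\geq N_\eta$, where $K_\eta$ and $N_\eta$ depend only on $W$, $\theta T$ and $\eta$.
\end{theorem}

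\begin{Proof}
Choose integers $r$ and $n$ with $1\leq r\leq\lceil\log_2\log N\rceil$ and $\max\{\sqrt N,2rd\}\leq n\leq N^{3/4}$. With constants $K_0,K_1,K_2$ specified below, put
\begin{align}
\Lambda\triangleq K_0\log N,\qquad b_*\triangleq\left\lceil K_2\Lambda n^{2^{-r}}\right\rceil,\qquad\ell^+=(n-b_*)C-2\Lambda/C.
\end{align}

{\it The code.} Each value of each message has its own infinite random codeword, whose letters are sent in order. Frame $j$ begins with $r$ rounds. Round $l$ consists of $d$ letters for $M_j$, followed by a burst of $b_l$ letters for $M_{j-1}$. The last $b_*$ slots of the frame are {\it reserved} for $M_{j-1}$, and all other slots carry $M_j$. In frame $0$, the bursts are empty and the reserved slots carry random dummy letters.

The {\it deficit} of a message is $\ell^+$ minus the score that its true codeword has collected so far. Because of the gap of $d$ slots, the sensor knows the deficit $\delta$ of $M_{j-1}$ before each burst. If $\delta\leq0$, the burst is empty. Otherwise, its length is the largest integer $b\geq0$ with $bC+\sqrt{b\Lambda}\leq\delta$, reduced if necessary to meet the caps
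\begin{align}\label{eq_caps}
b_1\leq n/8,\qquad b_l\leq K_1\Lambda n^{2^{1-l}},\quad2\leq l\leq r.
\end{align}
For large $N$, the caps sum to at most $n/4$, and $b_*\leq n/4$. Since $rd\leq n/2$, everything fits in the frame.

Call any $(b_1,\dots,b_r)$ that satisfies (\ref{eq_caps}) a {\it schedule}. There are at most $n^2(2K_1\Lambda)^r\leq N^2$ schedules. The receiver is not told which ones were used. After frame $j+1$, it accepts a value of $M_j$ if, for some pair of schedules for frames $j$ and $j+1$, the corresponding codeword scores at least $\ell^+$ on the slots that the pair assigns to $M_j$. By (\ref{eq_false}), a wrong value is accepted during the epoch with probability at most $N^2N^4e^{\ell-\ell^+}=N^{-14}$.

{\it A typical event.} Suppose that
\begin{align}\label{eq_typical}
\Big|\sum_{i\in\mathcal S}(\imath_i-C)\Big|\leq\sqrt{|\mathcal S|\Lambda}
\end{align}
whenever $\mathcal S$ is an interval of slots in the epoch, or such an interval with the reserved slots removed. There are at most $2N^4$ such sets. By Hoeffding's inequality, this event fails with probability at most $N^{-12}$ if $K_0$ is large enough. We show that, on this event, every true message is accepted.

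{\it The bursts remove the deficit.} Let $\delta_0$ be the deficit of a message at the end of its own frame, and let $\delta_l$ be its deficit after $l$ bursts. Suppose that $0<\delta_0\leq nC/8$. If burst $l$ is not reduced by its cap, then (\ref{eq_typical}) and the maximality of $b_l$ give
\begin{align}
0\leq\delta_l\leq C+2\sqrt{(\delta_{l-1}/C+1)\Lambda}\leq K'\sqrt{\Lambda\max\{\delta_{l-1},\Lambda\}},
\end{align}
where $K'\geq1$ depends only on $C$. Iterating gives $\delta_l\leq K'^2\Lambda n^{2^{-l}}$. The uncapped length of burst $l+1$ is at most $\delta_l/C$. So, with $K_1=K'^2/C$, induction on $l$ shows that no burst is reduced. With $K_2=\max\{2K_1,4/C^2\}$, the reserved slots then add a score of at least $b_*C-\sqrt{b_*\Lambda}\geq b_*C/2\geq\delta_r$, and the message is accepted. If $\delta_0\leq0$, all bursts are empty, and the message is again accepted.

{\it Deficits do not accumulate.} We prove by induction on $j$ that the deficit $\delta_0$ of $M_j$ is at most $nC/8$. Let $j_1\leq j$ be the smallest index such that $M_{j_1},\dots,M_{j-1}$ all had positive $\delta_0$, and let $p\triangleq j-j_1+1$. Frame $j_1$ has empty bursts, so the unreserved slots of frames $j_1,\dots,j$ carry only $M_{j_1},\dots,M_j$. By the previous paragraph, bursts never make a positive deficit negative. Hence each of the first $p-1$ messages collects at most $\ell^+$ from these slots, while $M_j$ collects $\ell^+-\delta_0$. By (\ref{eq_typical}), $p\ell^+-\delta_0\geq p(n-b_*)C-\sqrt{pn\Lambda}$. That is,
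\begin{align}
\delta_0\leq\sqrt{pn\Lambda}-2p\Lambda/C\leq nC/8.
\end{align}

{\it Choice of parameters.} Except with probability $O(N^{-12})$, every $M_j$ is decoded at the end of frame $j+1$. The mean age is therefore at most $3n$. Since $nC-\ell=O(n^{2^{-r}}\log N)$, Lemma~\ref{lem_age} gives
\begin{align}
\Delta^*\leq K\left(n+\frac Nn\,n^{2^{-r}}\log N\right).
\end{align}
For the first claim, take $r=\lceil\log_2\log N\rceil$, so that $n^{2^{-r}}\leq e$, and $n=\max\{\lceil\sqrt{N\log N}\rceil,2rd\}$. For the second, take $r=\lceil\log_2(1/\eta)\rceil$ and $n=2rd$. The second term is then at most $\sqrt N\log N$, which is at most $d$ for large $N$.
\end{Proof}

For $d>N^{2/3}$, the upper bound of Theorem~\ref{thm_main} is given by Theorem~\ref{thm_fr}. This completes the proof of Theorem~\ref{thm_main}.

\section{Discussion: When Is Feedback Worth Having?}

Table~\ref{tab_regimes} restates Theorem~\ref{thm_main} for $V>0$. Feedback improves the exponent of the gap exactly when its delay has an exponent below $2/3$ in symbols. In time units, the critical delay is $\beta=TN^{-1/3}$. In particular, {\it for any fixed delay $\beta>0$ and large $N$, no use of feedback reduces the gap by more than a constant factor.} This is a counterpart, over all causal codes, of the observation in \cite{arafa-isit} that FR overtakes IIR as $\beta$ grows.

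\begin{table}[h]
\centering
\begin{tabular}{lll}
Feedback delay & Gap $\Gamma(N,d)$ & Channel code\\
\hline
$d\leq N^{1/2}$ & between $cN^{-1/2}$ and $KN^{-1/2}\sqrt{\log N}$ & IIR with bursts\\
$N^{1/2+\eta}\leq d\leq N^{2/3}$ & $\Theta(d/N)$ & IIR with bursts\\
$d\geq N^{2/3}$, or no feedback & $\Theta(N^{-1/3})$ & FR with memory
\end{tabular}
\caption{Optimal excess MMSE for channels of positive dispersion.}
\label{tab_regimes}
\end{table}

The theorem also shows that signal-independent sampling and separate source and channel coding, as in \cite{arafa-isit}, lose nothing in the exponent. Quantizing each sample on its own, however, does not even reach $\mse_\infty$. Suppose that each sample is ideally quantized with $x$ nats per process and delivered without error at capacity, which takes $xT/C$ time units. The age-penalty of \cite{arafa-isit} is then never below $\frac{\sigma^2}{2\theta}\left(1-(1-e^{-2x})e^{-2\chi x}\right)$, where $\chi\triangleq\theta T/C$. Minimizing over $x$ leaves a relative gap of
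\begin{align}
\frac1\chi\left(1-\Big(\frac\chi{1+\chi}\Big)^\chi\right)>0,
\end{align}
regardless of $N$. Prediction removes this gap.

\begin{remark}
We model $\beta$ as a pure latency on the feedback link. In \cite{arafa-isit}, processing also delays the estimate. Delaying the estimate by $\beta$ replaces the average MMSE $y$ of any code by $e^{-2\theta\beta}y+\frac{\sigma^2}{2\theta}(1-e^{-2\theta\beta})$. The limit $\mse_\infty$ changes by the same map, so the absolute gap is simply multiplied by $e^{-2\theta\beta}$.
\end{remark}

Three questions remain open. We have not closed the factor $\sqrt{\log N}$ for prompt feedback or zero dispersion. We have not identified the leading constants. Finally, our lower bounds cover ACK/NACK feedback, but the scheme of Theorem~\ref{thm_iir} uses the fed-back channel outputs, and we do not know whether ACKs and NACKs alone attain the middle row of Table~\ref{tab_regimes}.

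\begin{thebibliography}{99}

\bibitem{arafa-isit} A. Arafa, K. Banawan, K. G. Seddik, and H. V. Poor. Timely estimation using coded quantized samples. In {\it Proc. IEEE ISIT}, 2020. arXiv:2004.12982.

\bibitem{arafa-journal} A. Arafa, K. Banawan, K. G. Seddik, and H. V. Poor. Sample, quantize and encode: Timely estimation over noisy channels. {\it IEEE Trans. Commun.}, 2021. arXiv:2007.10200.

\bibitem{sun-wiener} Y. Sun, Y. Polyanskiy, and E. Uysal. Sampling of the Wiener process for remote estimation over a channel with random delay. {\it IEEE Trans. Inf. Theory}, 66(2), 2020.

\bibitem{ornee-ou} T. Z. Ornee and Y. Sun. Sampling and remote estimation for the Ornstein-Uhlenbeck process through queues: Age of information and beyond. {\it IEEE/ACM Trans. Netw.}, 29(5), 2021.

\bibitem{yates-erasure} R. D. Yates, E. Najm, E. Soljanin, and J. Zhong. Timely updates over an erasure channel. In {\it Proc. IEEE ISIT}, 2017.

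\bibitem{guo-wiener} N. Guo and V. Kostina. Optimal causal rate-constrained sampling of the Wiener process. arXiv:1909.01317.

\bibitem{cuvelier} T. Cuvelier, R. Ogden, and T. Tanaka. Minimum bitrate neuromorphic encoding for continuous-time Gauss-Markov processes. arXiv:2309.06504.

\bibitem{sahai-mitter} A. Sahai and S. Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems. {\it IEEE Trans. Inf. Theory}, 52(8), 2006.

\bibitem{ppv} Y. Polyanskiy, H. V. Poor, and S. Verd\'u. Channel coding rate in the finite blocklength regime. {\it IEEE Trans. Inf. Theory}, 56(5), 2010.

\bibitem{ppv-feedback} Y. Polyanskiy, H. V. Poor, and S. Verd\'u. Feedback in the non-asymptotic regime. {\it IEEE Trans. Inf. Theory}, 57(8), 2011.

\bibitem{lee-streaming} S.-H. Lee, V. Y. F. Tan, and A. Khisti. Streaming data transmission in the moderate deviations and central limit regimes. arXiv:1512.06298.

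\bibitem{gorbunov} A. K. Gorbunov and M. S. Pinsker. Prognostic epsilon entropy of a Gaussian message and a Gaussian source. {\it Probl. Inf. Transm.}, 10(2), 1974.

\bibitem{tatikonda} S. Tatikonda, A. Sahai, and S. Mitter. Stochastic linear control over a communication channel. {\it IEEE Trans. Autom. Control}, 49(9), 2004.

\bibitem{khina} A. Khina, V. Kostina, A. Khisti, and B. Hassibi. Tracking and control of Gauss-Markov processes over packet-drop channels with acknowledgments. arXiv:1702.01779.

\bibitem{jinan} R. Jinan, P. Parag, and H. Tyagi. Tracking an auto-regressive process with limited communication per unit time. arXiv:2003.09808.

\bibitem{kostina-hassibi} V. Kostina and B. Hassibi. Rate-cost tradeoffs in control. arXiv:1612.02126.

\bibitem{stavrou} P. A. Stavrou, J. {\O}stergaard, and C. D. Charalambous. Zero-delay rate distortion via filtering for vector-valued Gaussian sources. arXiv:1810.00298.

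\bibitem{atay} E. U. Atay, V. Chandrasekaran, and V. Kostina. Rate-cost tradeoffs in nonlinear control. arXiv:2604.20369.

\bibitem{kop} Y. Kochman, O. Ordentlich, and Y. Polyanskiy. A lower bound on the expected distortion of joint source-channel coding. arXiv:1902.07979.

\bibitem{gastpar} M. Gastpar, B. Rimoldi, and M. Vetterli. To code, or not to code: Lossy source-channel communication revisited. {\it IEEE Trans. Inf. Theory}, 49(5), 2003.

\bibitem{talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. {\it Geom. Funct. Anal.}, 6(3), 1996.

\bibitem{gross} L. Gross. Logarithmic Sobolev inequalities. {\it Amer. J. Math.}, 97(4), 1975.

\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux. {\it Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{zhang-yeung} Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. {\it IEEE Trans. Inf. Theory}, 44(4), 1998.

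\bibitem{kko} G. Kindler, N. Kirshner, and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. {\it Israel J. Math.}, 225:71--109, 2018.

\bibitem{poly-wu} Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. {\it IEEE Trans. Inf. Theory}, 62(7), 2016.

\bibitem{area} C. M\'easson, A. Montanari, T. Richardson, and R. Urbanke. The generalized area theorem and some of its consequences. {\it IEEE Trans. Inf. Theory}, 55(11), 2009.

\bibitem{ooi} J. M. Ooi and G. W. Wornell. Fast iterative coding techniques for feedback channels. {\it IEEE Trans. Inf. Theory}, 44(7), 1998.

\end{thebibliography}

\end{document}
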